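\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\nsum}[1]{\lVert #1\rVert_{\mathrm{sum}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\Xo}{X^{\circ}}
\newcommand{\Go}{G^{\circ}}
\newcommand{\e}{\varepsilon}
\newcommand{\SBM}{\mathsf{SBM}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{Rate-optimal recovery of many communities at the KS threshold\\ against monotone adversaries}
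\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone adversary may add any edges inside the communities of a stochastic block model and delete any edges between them. Known guarantees against such an adversary miss the Kesten--Stigum (KS) threshold by at least a constant factor. For two communities, Moitra, Perry and Wein proved that some loss is unavoidable.

We show that the loss vanishes when the communities are numerous. For every $\delta>0$ there is a $K$ with the following property. Suppose that the average degree is $d\ge K$, the number of communities satisfies $d^K\le k\le\sqrt n$, and the signal-to-noise ratio is at least $1+\delta$ times the KS threshold. Then a polynomial-time algorithm misclassifies at most a fraction
\[
\exp\bigl(-(1-\delta)\,C/k\bigr)+K\eta,\qquad C=(\sqrt{pn}-\sqrt{qn})^2,
\]
of the vertices, where $p$ and $q$ are the edge probabilities. This holds against every monotone adversary that also corrupts an $\eta$ fraction of the nodes. The exponent and the linear dependence on $\eta$ are optimal. For constant $d$, the threshold matches the low-degree lower bound known for the model without an adversary.

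The main tool is a lower bound on the Bethe Hessian that holds for all subgraphs of a random graph at once, when tested against positive semidefinite matrices with nonnegative entries and small row sums.
\end{abstract}

\tableofcontents

\section{Introduction}

In the balanced stochastic block model $\SBM_n(d,\e,k)$, a labeling $\sigma:[n]\to[k]$ is drawn uniformly among those whose classes $V_1,\dots,V_k$ all have size $N=n/k$. The graph $\Go$ then contains each pair independently, with probability
\[
p=\Bigl(1+\bigl(1-\tfrac1k\bigr)\e\Bigr)\frac dn\ \text{ inside a community},\qquad
q=\Bigl(1-\frac{\e}{k}\Bigr)\frac dn\ \text{ between communities}.
\]
We allow the whole assortative range $0\le\e\le k$. The \emph{error} of an estimate $\hat\sigma$ is the fraction of vertices on which it differs from $\sigma$, minimized over renamings of the labels.

Efficient recovery is believed to begin at the \emph{Kesten--Stigum (KS) threshold} $\e^2d=k^2$ \cite{DKMZ11}. For fixed $k$, polynomial-time algorithms beat random guessing above it \cite{Mas14,MNS18,AS18}. Chin, Mossel, Sohn and Wein \cite{CMSW25} studied constant $d$ and $k\to\infty$ with $k\le n^{1/2-\Omega(1)}$, for independent uniform labels. They labeled a positive fraction of the vertices correctly above the threshold, and proved that polynomials of degree $n^{\Omega(1)}$ fail below it.

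\paragraph{Minimax error rate.}
The benchmark for accuracy is $\exp(-(1+o(1))C_{d,\e}/k)$, where $C_{d,\e}=(\sqrt{pn}-\sqrt{qn})^2$ \cite{ZZ16}. For $\e\le1$, Ding, Hua, Lindberg, Steurer and Storozhenko \cite{DHLSS25} attain this rate in polynomial time when $\e^2d\ge Kk^2\log k$. Corrupting an $\eta$ fraction of the nodes adds $\mathrm{poly}(k)\,\eta$ to their error. They ask whether the factor $\log k$ can be removed. They also suggest that the result should persist when $p$ is only a lower bound on the probabilities inside communities and $q$ is only an upper bound on the others.

\paragraph{Monotone and node robustness.}
The strongest form of that suggestion is the monotone adversary \cite{BS95,FK01}, who acts after seeing the graph. As in \cite{LM22}, we combine it with node corruptions.

\begin{definition}
A graph $G$ on $[n]$ is an \emph{$\eta$-modification} of $(\Go,\sigma)$ if, after discarding a set of at most $\eta n$ \emph{corrupted} vertices, every intra-community edge of $\Go$ is in $G$ and every inter-community edge of $G$ is in $\Go$.
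\end{definition}

Even for $\eta=0$, the number of changed edges is unlimited. Semidefinite programs withstand such changes, but are known to do so only a constant factor above the KS threshold. Moitra, Perry and Wein \cite{MPW16} showed that this is not just a weakness of the analysis. With two communities, a monotone adversary can make recovery impossible at some parameters above the threshold. Their theorem suggests that robustness and the sharp threshold are incompatible.

\begin{question}\label{q:main}
Is there a regime in which an efficient algorithm reaches the KS threshold, with its exact constant, against a monotone adversary? Can it also attain the minimax rate and tolerate node corruptions?
\end{question}

\subsection{Results}

The answer to both parts is yes once $d$ is large and $k$ exceeds a large power of $d$.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there are a constant $K$ and a polynomial-time algorithm with the following property. Let $(\Go,\sigma)\sim\SBM_n(d,\e,k)$ and $\eta\ge0$, where
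\[
d\ge K,\qquad d^K\le k\le\sqrt n,\qquad \e^2d\ge(1+\delta)k^2 .
\]
With probability tending to one as $n\to\infty$, the following holds for every $\eta$-modification $G$ of $(\Go,\sigma)$. Given $G$ and $(d,\e,k,\eta)$, the algorithm returns a labeling with error at most
\[
\exp\Bigl(-(1-\delta)\frac{C_{d,\e}}{k}\Bigr)+K\eta .
\]
\end{theorem}

The theorem covers a large constant degree with any diverging $k\le\sqrt n$, and also degrees that grow like a small power of $n$. Each of its three quantitative features is sharp.
\begin{itemize}
\item \emph{Threshold.} For constant $d$ and diverging $k\le n^{1/2-\Omega(1)}$, low-degree estimators fail when $\e^2d\le(1-\delta)k^2$, even with no adversary \cite[Corollary 1.5]{CMSW25}. This is the standard evidence for hardness, though not a proof against all efficient algorithms.
\item \emph{Exponent.} If the adversary deletes all inter-community edges, the expected fraction of isolated vertices is $(1-p)^{N-1}=\exp(-(1+o(1))C_{d,\e}/k)$. No estimator can tell these vertices apart.
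\item \emph{Corruptions.} The adversary can isolate $\eta n$ further vertices, so a term linear in $\eta$ is needed. Our coefficient does not depend on $k$ or $d$.
\end{itemize}

There are two immediate consequences. First, by a monotone coupling, the theorem applies to inhomogeneous models with probabilities at least $p$ inside communities and at most $q$ between them. Second, when $\eta=0$ and $(1-\delta)C_{d,\e}>k\log n$, the error is less than $1/n$ and recovery is exact.

To our knowledge, no earlier algorithm comes arbitrarily close to the KS threshold against an adaptive monotone adversary, for any number of communities.

\paragraph{Open problem.}
Theorem~\ref{thm:main} does not cover the range $\e\le1$ treated in \cite{DHLSS25}, where being above the threshold forces $k\le\sqrt d$. Our proof needs $\log k/\log d\to\infty$ as $\delta\to0$. We do not know the slowest growth of $k$ with $d$ for which the conclusion holds.

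\subsection{Previous work}

\paragraph{Monotone adversaries.}
Semidefinite programs achieve exact recovery in the semirandom model \cite{FK01}. They achieve partial recovery at a sufficiently large signal-to-noise ratio \cite{MPW16,MMV16}, with exponentially small error \cite{FC19}. Liu and Moitra \cite{LM22} obtain the minimax exponent under monotone changes and node corruptions together. Their result needs a signal-to-noise ratio that is a large power of $k$.

\paragraph{Robustness at the KS threshold.}
For fixed $k$, detection and weak recovery remain possible down to the threshold when a small fraction of the edges or nodes is corrupted \cite{BMR21,DdNS21,DdHS23,MRW24}. See \cite{HHMRS26} for optimal accuracy under corruptions. These results limit the adversary's budget, and so do not cover monotone changes.

\paragraph{The factor four.}
Consider the task of certifying that a random graph has no partition as good as the planted one. Spectral methods and the basic semidefinite program do this only at about four times the KS threshold \cite{BKM19}, and there is evidence that no efficient certificate does better \cite{BBKMW21}. The usual route to monotone robustness goes through such certificates. Our program is based on a different comparison.

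\subsection{Organization}
Section~\ref{sec:tech} explains the ideas and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:stat} lists the properties of $\Go$ that we use, with proofs in the appendices. Everything after that is deterministic. Section~\ref{sec:frame} reduces Theorem~\ref{thm:main} to an initialization step and a boosting step. Section~\ref{sec:bethe} proves the main inequality, and Sections~\ref{sec:init} and~\ref{sec:boost} analyze the two steps.

\section{Techniques}\label{sec:tech}

Let $a$ and $b$ be the typical numbers of neighbors of a vertex inside and outside its community. Near the threshold $a\ll b$, and the KS condition reads $a>\sqrt b$. Let $\Xo$ be the $0/1$ matrix of same-community pairs, and let $\Pi=\Xo/N$.

\subsection{Reaching the threshold}

\paragraph{Where the basic program loses.}
The basic program maximizes $\ip{G,X}$ over a relaxation of partition matrices. The planted solution $\Xo$ has value about $an$, while the noise alone supports solutions of value about $2\sqrt b\,n$. Comparing the two requires $a>2\sqrt b$.

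\paragraph{A better planted solution.}
The matrix $\Xo$ collects nothing from the graph $F$ of surviving inter-community edges. We spread the indicator of each community along $F$, with weight roughly $b^{-\ell/2}$ at distance $\ell$. When $k$ is a large power of $b$, the balls around the vertices of a community hardly overlap, and the resulting vectors are still sparse and nonnegative. They define a matrix $X\ge\Xo$ with
\[
\ip{\cH(F),X}\approx n,\qquad\text{where}\quad \cH(F)=I-\frac{F}{\sqrt b}+\frac{D_F}{b}
\]
and $D_F$ is the degree matrix. The matrix $\cH(F)$ is a form of the Bethe Hessian.

\paragraph{Deleted edges.}
The matching lower bound is $\ip{\cH(F),X}\ge\ip{\Pi,X}$, up to small errors. We need it for every subgraph $F$ that the adversary may leave. Spectral bounds for centered adjacency matrices do not pass to subgraphs, but counts of non-backtracking walks can only decrease. We therefore bound a power of $2I-\cH(F)+\Pi$ \emph{entrywise} by such counts, and only then return to the random graph. This step is valid because $X$ has nonnegative entries. Centering costs nothing because $X$ has small row sums.

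\paragraph{Added edges and corrupted nodes.}
Our program has a second variable $Y\le X$, which estimates $\Xo$. A spectral constraint limits the total reward from intra-community edges to about $a\ip{\Pi,Y}$, however many such edges are added. A cap on the reward at each vertex limits the effect of corrupted nodes. Hence every solution has value at most about $(a-\sqrt b)\ip{\Pi,Y}$, while the planted one has value about $(a-\sqrt b)n$. For $a>\sqrt b$, this forces $Y\approx\Xo$.

\subsection{Boosting the accuracy}

The first estimate may miss some communities entirely, so voting cannot repair it. Instead we solve a partition relaxation that may cut very few of the edges inside the current classes. This pins down the vectors of the correctly labeled vertices. Noise can then be collected only on a small set of vertices, where it is worth much less than $\sqrt b$ per vertex. A weak expansion constraint now suffices to halve the error. It is weak enough to accommodate vertices with only a small fraction of the usual intra-community degree, and this gives the optimal exponent.

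\subsection{Relation to previous works}

Kahale \cite{Kah95} showed that small sets in a Ramanujan graph of large degree $b$ have average degree at most about $\sqrt b$, which is half of what the mixing lemma gives. Hsieh, McKenzie, Mohanty and Paredes \cite{HMMP24} used the Bethe Hessian to bound the non-backtracking spectral radius of small subgraphs. Theorem~\ref{thm:hered} can be viewed as a semidefinite version of these results, with an additional term $\Pi$. Our planted solution is built from test vectors of Alon--Boppana type \cite{Nil91}.

The Bethe Hessian was brought to community detection in \cite{SKZ14} and used for robust recovery in \cite{MRW24}. The idea of letting a convex program select a pseudorandom subgraph comes from \cite{LM22}. The plan of a rough initialization followed by robust boosting follows \cite{LM22,DHLSS25}. Our use of Grothendieck's inequality follows \cite{GV16}.

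\section{Preliminary}\label{sec:prelim}

\subsection{Notation}
We identify graphs with their adjacency matrices. The symbol $\le$ compares matrices entrywise, and $\preceq$ is the semidefinite order. We write $\norm{\cdot}$ for the operator norm, $\nsum{\cdot}$ for the sum of the absolute values of the entries, $\odot$ for the entrywise product, and $J$ for the all-ones matrix. For a matrix $X$ and a set $A\subseteq[n]$, the matrix $X_A$ agrees with $X$ on $A\times A$ and is zero elsewhere. The Laplacian of a symmetric matrix $Z$ is $L(Z)=\mathrm{diag}(Z\one)-Z$. As above, $\Xo=\sum_s\one_{V_s}\one_{V_s}^{\top}$, and $\Pi=\Xo/N$ is an orthogonal projection.

\subsection{Normalization and constants}
Put
\[
a=pN,\qquad \lambda=1+\delta/4,\qquad b=a^2/\lambda^2 .
\]
We have $\e d/k\le a\le d$ and $C_{d,\e}/k\le a$. The hypothesis of Theorem~\ref{thm:main} gives $a^2\ge(1+\delta)d$, so $\lambda d\le b\le d^2$. In particular $k\ge b^{K/2}$, and $qn\le(1-b^{-1/4})b$ when $K$ is large.

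If we add independent inter-community edges to $\Go$, every $\eta$-modification of the old graph remains an $\eta$-modification of the new one. We may therefore assume from now on that
\[
q=(1-b^{-1/4})\,b/n,
\]
and prove the error bound $e^{-(1-\delta)a}+K\eta$. We may also assume $\eta\le1/K$, since otherwise that bound is trivial. Write $\Go=B+W$, where $B$ contains the intra-community edges and $W$ the inter-community edges.

Auxiliary constants are chosen in the order $\kappa,\gamma,\tau,m,M$ and depend only on $\delta$. The constant $K$ is chosen last. Below, $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, uniformly in the model parameters, with the auxiliary constants fixed. The exponent in $b^{O(1)}$ may depend on the auxiliary constants but not on $K$. Thus $\eta$, $1/b$ and $b^{O(1)}/\sqrt k$ are all $o(1)$. The phrase \emph{with high probability} refers to $n\to\infty$.

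Our semidefinite programs have polynomial size, and their variables can be bounded by $n^{O(1)}$. They can be solved to exponentially small additive error in polynomial time. Such errors do not affect any estimate below, and we ignore them.

\subsection{Rounding}
A labeling is \emph{balanced} if all its classes have size $N$. Its number of \emph{mistakes} is $n$ times its error.

\begin{lemma}\label{lem:round}
Given $Y$ with $0\le Y\le J$ and $Y\one\le N\one$, one can compute in polynomial time a balanced labeling with at most $C_0(n-\ip{\Pi,Y})$ mistakes, where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $E=n-\ip{\Pi,Y}$, so that $\nsum{Y-\Xo}\le2NE$. Cluster the rows of $Y$ in $\ell_1$ with a constant-factor approximation for metric $k$-median \cite{CGTS02}. Let $z_i$ be the center assigned to $i$. Comparing with the true partition gives $\sum_i\norm{z_i-\one_{V_{\sigma(i)}}}_1\le C'NE$ for an absolute constant $C'$.

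Call $i$ \emph{exceptional} if its term in this sum is at least $N$. There are at most $C'E$ exceptional vertices. Distinct community indicators are at distance $2N$, so the non-exceptional vertices of a cluster all lie in one community. Suppose that $j$ communities are entirely exceptional. Then $jN\le C'E$. Match every other community to a cluster containing one of its non-exceptional vertices. The $j$ unmatched clusters contain at most $jN$ non-exceptional vertices, so there are at most $2C'E$ mistakes. Moving surplus vertices to balance the classes at most doubles this bound.
\end{proof}

\section{Statistical properties of the SBM}\label{sec:stat}

The next three lemmas are proved in Appendix~\ref{app:stat}. Fix $\kappa\in(0,1/10)$ with $4\kappa\log(e/(4\kappa))\le\delta/4$, and set
\[
h=2+\frac{4a}{\log k}=o(a),\qquad t_*=\bigl(\eta+e^{-(1-\delta/2)a}\bigr)n .
\]
Let $\Gamma$ be the set of vertices that have at most $10a$ neighbors in $B$, at most $2b$ neighbors in $W$, and at most $h$ $W$-neighbors in each community. A vertex of $\Gamma$ is \emph{weak} if its degree in $B_\Gamma$ is less than $4\kappa a$.

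\begin{lemma}[Degrees]\label{lem:deg}
With high probability:
\begin{enumerate}
\item[(i)] at most $e^{-(1-\delta/2)a}n$ vertices are weak or lie outside $\Gamma$;
\item[(ii)] $\ip{B_\Gamma,J}\ge(1-o(1))an$;
\item[(iii)] $\norm{(B-p\Xo)_\Gamma}\le7\sqrt a$ and $\norm{(W-qJ)_\Gamma}\le3\sqrt b$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Small sets]\label{lem:small}
For every $\gamma>0$ there is a $\tau>0$ such that, with high probability:
\begin{enumerate}
\item[(i)] every set of $r\le N$ vertices spans at most $2r$ edges of $W$;
\item[(ii)] $\ip{W_R,X}\le\gamma\sqrt b\,|R|$ whenever $|R|\le\tau n$, $X\succeq0$, $X\ge0$, $X_{ii}\le1$ for all $i$, and $X\one\le N\one$.
\end{enumerate}
\end{lemma}

\begin{lemma}[A nearly regular core]\label{lem:core}
Fix an integer $M$. With high probability there is a set $U$ of at least $n-n/b$ vertices such that:
\begin{enumerate}
\item[(i)] in $W_U$, every vertex of $U$ has degree between $(1-o(1))b$ and $b$, and there is no cycle of length at most $M$;
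\item[(ii)] $\norm{(W-qJ)_U}\le(2+o(1))\sqrt b$;
\item[(iii)] for all $s,s'\in[k]$, possibly equal, $W_U$ has at most $b^{O(1)}N/\sqrt k$ paths of length between $1$ and $M$ from $V_s$ to $V_{s'}$.
\end{enumerate}
\end{lemma}

In Sections~\ref{sec:frame}--\ref{sec:boost} we assume the conclusions of these lemmas, and $G$ is an arbitrary $\eta$-modification.

\section{Algorithmic framework and results}\label{sec:frame}

\begin{theorem}[Robust rough initialization]\label{thm:init}
For every fixed integer $m\ge2$ and large enough $K$, one can compute from $G$ in polynomial time a balanced labeling with at most $12C_0n/(\delta m)$ mistakes.
\end{theorem}

\begin{theorem}[Robust boosting]\label{thm:boost}
There are $c_1>0$ and $K_1\ge1$, depending only on $\delta$, such that the following holds for large enough $K$. Given $G$, a number $t\in[t_*,c_1n]$, and a balanced labeling with at most $t$ mistakes, one can compute in polynomial time a balanced labeling with at most $t/2+K_1t_*$ mistakes.
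\end{theorem}

\begin{algorithm}\label{alg:main}
\emph{Input:} the graph $G$ and the parameters.
\begin{enumerate}
\item Apply Theorem~\ref{thm:init} with $m\ge12C_0/(\delta c_1)$, and set $t=c_1n$.
\item While $t>3K_1t_*$, apply Theorem~\ref{thm:boost} to the current labeling and replace $t$ by $t/2+K_1t_*$.
\end{enumerate}
\emph{Output:} the last labeling.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Throughout Algorithm~\ref{alg:main}, the current labeling has at most $t$ mistakes. Each round multiplies $t$ by at most $5/6$, and $t_*\ge e^{-a}n$, so there are $O(a)$ rounds. The final error is at most $3K_1(\eta+e^{-(1-\delta/2)a})$. For large $K$ this is at most $K\eta+e^{-(1-\delta)a}$.
\end{proof}

\section{The Bethe Hessian of an arbitrary subgraph}\label{sec:bethe}

Fix $m\ge2$ and define
\[
\cK=\bigl\{X\ :\ X\succeq0,\ \ X\ge0,\ \ X_{ii}\le m\text{ for all }i,\ \ X\one\le b^mN\one\bigr\}.
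\]
Choose an even $M\ge2m+2$ such that $\theta:=2(M+1)^{5/M}\le2+m^{-2}$, and let $U$ be given by Lemma~\ref{lem:core}. Recall that $\cH(F)=I-F/\sqrt b+D_F/b$ for a graph $F$ on $[n]$.

\subsection{Lower bound}

\begin{theorem}\label{thm:hered}
For every subgraph $F$ of $W_U$ and every $X\in\cK$,
\[
\ip{\cH(F),X}\ge\ip{\Pi,X}-\frac nm-o(n).
\]
\end{theorem}

\begin{proof}
Call a matrix \emph{flat} if its entries have absolute value at most $b^{O(1)}/(N\sqrt k)$. The matrix $qJ$ is flat. Flatness is preserved under multiplication, on either side, by a matrix whose absolute row and column sums are at most $b^{O(1)}$. Since $\nsum{X}\le b^mNn$, the inner product of $X$ with a flat matrix is $o(n)$.

Let $F^{(\ell)}$ count the non-backtracking walks of length $\ell$ in $F$, with $F^{(0)}=I$ and $F^{(-1)}=0$. Put
\[
\Psi_j=\sum_{\ell=0}^{j}b^{-\ell/2}F^{(\ell)},\qquad
T_0=\frac F{\sqrt b}+I-\frac{D_F}b,\qquad T=T_0+\Pi=2I-\cH(F)+\Pi .
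\]
All degrees of $F$ are at most $b$, so these matrices have nonnegative entries.

\emph{Step 1: an entrywise bound on powers of $T$.}
If we prepend an edge to a non-backtracking walk, the new walk either is non-backtracking or returns to its start after two steps. Therefore $FF^{(\ell)}\le F^{(\ell+1)}+D_FF^{(\ell-1)}$. Summing over $\ell\le j$ gives $F\Psi_j/\sqrt b\le\Psi_{j+1}-I+D_F\Psi_j/b$, and hence
\begin{equation}\label{eq:super}
T_0\Psi_j\le2\Psi_{j+1}-I .
\end{equation}
By Lemma~\ref{lem:core}(i), non-backtracking walks of length at most $M$ are paths. So Lemma~\ref{lem:core}(iii) shows that $\Pi(\Psi_j-I)\Pi$ is flat for $j\le M$. That is,
\begin{equation}\label{eq:free}
\Pi\Psi_j\Pi=\Pi+\text{flat}.
\end{equation}
Let $\Phi_j=\Psi_j+j\,\Psi_j\Pi\Psi_j$. For $j<M$, equations \eqref{eq:super} and \eqref{eq:free} give
\begin{align*}
T\Phi_j&\le2\Psi_{j+1}+\Pi\Psi_j+j(2\Psi_{j+1}-I)\Pi\Psi_j+j\,\Pi\Psi_j+\text{flat}\\
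&=2\Psi_{j+1}+\Pi\Psi_j+2j\,\Psi_{j+1}\Pi\Psi_j+\text{flat}\\
&\le2\Phi_{j+1}+\text{flat}.
\end{align*}
The cancellation in the second line uses that $\Pi$ has coefficient $1$ in $T$, and this is where the KS constant arises. Since $\Phi_0=I$ and $T\ge0$, induction yields
\begin{equation}\label{eq:power}
T^M\le2^M\bigl(\Psi+M\,\Psi\Pi\Psi\bigr)+\text{flat},\qquad\text{where }\ \Psi=\sum_{\ell=0}^Mb^{-\ell/2}W_U^{(\ell)} .
\end{equation}
Here we also used $\Psi_M\le\Psi$. The main term no longer depends on $F$.

\emph{Step 2: walks in the random graph.}
Let $D$ be the degree matrix of $W_U$. On the coordinates in $U$ we have
\[
W_U^{(1)}=W_U,\qquad W_U^{(2)}=W_U^2-D,\qquad W_U^{(\ell+1)}=W_UW_U^{(\ell)}-(D-I)W_U^{(\ell-1)}\quad(\ell\ge2).
\]
Run this recursion with $\bar W=(W-qJ)_U$ in place of $W_U$, keeping $D$, and call the results $\bar W^{(\ell)}$. For $1\le\ell\le M$, the matrix $\bar W^{(\ell)}$ has absolute row and column sums at most $b^{O(1)}$, and it differs from $W_U^{(\ell)}$ by a flat matrix.

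By Lemma~\ref{lem:core}(i) and (ii), replacing $D$ and $D-I$ by $bI$ changes $b^{-\ell/2}\bar W^{(\ell)}$ by $o(1)$ in operator norm. The result is $P_\ell(\bar W/\sqrt b)$, where $P_0=1$, $P_1=x$ and $P_{\ell+1}=xP_\ell-P_{\ell-1}$. Since $P_\ell(2\cos\phi)=\sin((\ell+1)\phi)/\sin\phi$, we have $|P_\ell|\le\ell+1$ on $[-2,2]$. Hence $\norm{b^{-\ell/2}\bar W^{(\ell)}}\le\ell+1+o(1)$.

It follows that $\bar\Psi=I+\sum_{\ell=1}^Mb^{-\ell/2}\bar W^{(\ell)}$ has norm at most $(M+1)^2$. Both $\Psi-\bar\Psi$ and $\Psi\Pi\Psi-\bar\Psi\Pi\bar\Psi$ are flat.

\emph{Step 3: testing against $X$.}
Because $X\ge0$, we may take the inner product of \eqref{eq:power} with $X$. Because $X\succeq0$, Step 2 then gives
\[
\ip{T^M,X}\le2^M\bigl((M+1)^2+M(M+1)^4\bigr)\Tr X+o(n)\le\theta^M\Tr X+o(n).
\]
Since $M$ is even, $x\le(1-1/M)\theta+x^M/(M\theta^{M-1})$ for all real $x$. Applying this to the eigenvalues of $T$, we obtain
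\[
\ip{T,X}\le\theta\Tr X+o(n)\le2\Tr X+n/m+o(n),
\]
where we used $\Tr X\le mn$. This is the claimed inequality.
\end{proof}

\subsection{A matching construction}

\begin{lemma}\label{lem:witness}
Let $F$ be a graph on $[n]$ with maximum degree at most $b$ and no cycle of length at most $2m+1$. Suppose that no two distinct vertices of one community are within distance $2m$ in $F$. Then there is an $X\in\cK$ such that $X\ge\Xo$, $X_{ij}\le2m/\sqrt b$ for all edges $ij$ of $F$, and
\[
\ip{\cH(F),X}\le\Bigl(1+\frac1m+\frac mb\Bigr)n .
\]
\end{lemma}

\begin{proof}
For vertices $u,i$ at distance $\ell<m$, put $f_u(i)=(1-\ell/m)\,b^{-\ell/2}$. Otherwise put $f_u(i)=0$. Then $f_u(i)=f_i(u)$. At most $b^\ell$ vertices lie at distance $\ell$ from $u$, so $\norm{f_u}_2^2\le m$ and $\norm{f_u}_1\le b^{m/2}$. Define
\[
w_s=\sum_{u\in V_s}f_u,\qquad X=\sum_{s=1}^kw_sw_s^{\top}\succeq0 .
\]
Since $w_s\ge\one_{V_s}$, we have $X\ge\Xo$. Also $(X\one)_i=\sum_sw_s(i)\norm{w_s}_1\le b^mN$.

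If $i=j$ or $ij$ is an edge of $F$, the separation hypothesis gives
\begin{equation}\label{eq:sep}
X_{ij}=\sum_uf_u(i)f_u(j).
\end{equation}
In particular $X_{ii}\le m$, so $X\in\cK$. Let $ij$ be an edge with $f_u(i)f_u(j)>0$. The distances from $u$ to $i$ and to $j$ differ by exactly one, so the smaller of the two values is at most $b^{-1/2}$ times the larger. Therefore $X_{ij}\le(X_{ii}+X_{jj})/\sqrt b\le2m/\sqrt b$.

The ball of radius $m$ around $u$ is a tree, and it contains every edge that meets the support of $f_u$. Summing over its edges, with $i$ the parent and $j$ the child, we get
\[
f_u^{\top}\cH(F)f_u=f_u(u)^2+\sum_{(i,j)}\Bigl[\Bigl(f_u(j)-\frac{f_u(i)}{\sqrt b}\Bigr)^2+\frac{f_u(j)^2}b\Bigr]
\le1+\sum_{\ell=1}^mb^{\ell}\cdot b^{-\ell}\Bigl(\frac1{m^2}+\frac1b\Bigr).
\]
By \eqref{eq:sep}, $\ip{\cH(F),X}$ is the sum of these quantities over all $u$.
\end{proof}

\section{Robust rough initialization}\label{sec:init}

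\subsection{Algorithm and constraint system}

The variables are symmetric matrices $X,Y,Z,S,g$ and a vector $y$. The entry $g_{ij}$ is the reward collected on the pair $ij$, and $y$ marks vertices to be ignored. We maximize
\[
\mathrm{val}=\frac1{\sqrt b}\sum_{i,j}g_{ij}-\Tr X
\]
subject to the following constraints.
\begin{enumerate}
\item[(I1)] $X\in\cK$, \ $0\le Y\le J$, \ $Y\le X$, \ and $Y\one\le N\one$.
\item[(I2)] $y\ge0$ and $\sum_iy_i\le(\eta+3/b)n$.
\item[(I3)] $g_{ij}=0$ if $ij$ is not an edge of $G$, and otherwise
\[
g_{ij}\le X_{ij}-\frac{X_{ii}+X_{jj}}{2\sqrt b}+\frac{m(y_i+y_j)}{\sqrt b}.
\]
\item[(I4)] $Z\ge0$, \ $Z\ge g$, \ and $Z\one\le15m\sqrt b\,\one$.
\item[(I5)] $Z\le pY+qJ+S$ \ and \ $\norm S\le b^{1/3}$.
\end{enumerate}
The algorithm rounds an optimal $Y$ by Lemma~\ref{lem:round}. We will use the following identity, which holds for every graph $F$:
\begin{equation}\label{eq:edge}
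\frac1{\sqrt b}\sum_{i,j}F_{ij}\Bigl(X_{ij}-\frac{X_{ii}+X_{jj}}{2\sqrt b}\Bigr)-\Tr X=-\ip{\cH(F),X}.
\end{equation}

\subsection{Feasibility}

\begin{lemma}\label{lem:init-feas}
Some feasible solution has $\mathrm{val}\ge(\lambda-1-1/m-o(1))\,n$.
\end{lemma}

\begin{proof}
Start from $U\cap\Gamma$ and remove the corrupted vertices. Also remove the endpoints of every path in $W_U$ of length between $1$ and $2m$ that joins a community to itself. Call the remaining set $H$. By Lemmas~\ref{lem:deg}(i) and~\ref{lem:core}, at most $(\eta+3/b)n=o(n)$ vertices lie outside $H$. Let $y$ be their indicator vector.

Let $F$ consist of the inter-community edges of $G$ inside $H$. Then $F$ is a subgraph of $W_H$, so Lemma~\ref{lem:witness} applies. Take its matrix $X$, and take $Y=\Xo$. Constraints (I1) and (I2) hold.

On the edges of $F$, define $g$ by equality in (I3). There $g_{ij}\le2m/\sqrt b$. All edges of $B_H$ are present in $G$, and on them we put $g_{ij}=1-m/\sqrt b$. Put $g_{ij}=0$ elsewhere. The right side of (I3) is at least $1-m/\sqrt b$ on every intra-community pair, and it is nonnegative on every pair with an endpoint outside $H$. Hence (I3) holds. Finally, set
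\[
Z=B_H+\frac{2m}{\sqrt b}W_H,\qquad S=(B-p\Xo)_H+\frac{2m}{\sqrt b}(W-qJ)_H .
\]
The row sums of $Z$ are at most $10a+2m\sqrt b\le15m\sqrt b$. Also $Z-S\le pY+qJ$, and Lemma~\ref{lem:deg}(iii) gives $\norm S\le7\sqrt a+6m\le b^{1/3}$. This proves (I4) and (I5).

By Lemma~\ref{lem:deg}(ii) and the degree bound in $\Gamma$, we have $\ip{B_H,J}\ge(1-o(1))an$. Thus \eqref{eq:edge} gives $\mathrm{val}\ge(1-o(1))\lambda n-\ip{\cH(F),X}$, and Lemma~\ref{lem:witness} finishes the proof.
\end{proof}

\subsection{Recovery guarantee}

\begin{lemma}\label{lem:init-sound}
Every feasible solution has $\mathrm{val}\le(\lambda-1)\ip{\Pi,Y}+n/m+o(n)$.
\end{lemma}

\begin{proof}
Let $U'$ be the set of uncorrupted vertices of $U$. We split the ordered pairs into three groups.

First take the pairs with an endpoint outside $U'$. By (I4), they contribute at most $30m\sqrt b\,(n-|U'|)=o(\sqrt b\,n)$ to $\sum g_{ij}$.

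Next take the intra-community pairs inside $U'$. By (I4) and (I5), they contribute at most
\[
\ip{Z,\Xo}\le p\ip{Y,\Xo}+qNn+b^{1/3}\Tr\Xo=a\ip{\Pi,Y}+o(\sqrt b\,n).
\]

Among the remaining pairs, $g$ is supported on the inter-community edges of $G$ inside $U'$. These edges form a subgraph $F$ of $W_U$. On them, the terms in (I3) that involve $y$ sum to at most $2m\sqrt b\sum_iy_i=o(\sqrt b\,n)$.

Combining the three bounds with \eqref{eq:edge} gives
\[
\mathrm{val}\le\lambda\ip{\Pi,Y}-\ip{\cH(F),X}+o(n).
\]
Now apply Theorem~\ref{thm:hered} and the inequality $\ip{\Pi,X}\ge\ip{\Pi,Y}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
By Lemmas~\ref{lem:init-feas} and~\ref{lem:init-sound}, an optimal solution satisfies $(\lambda-1)(n-\ip{\Pi,Y})\le3n/m$. Since $\lambda-1=\delta/4$, Lemma~\ref{lem:round} gives the claim.
\end{proof}

\section{Robust boosting}\label{sec:boost}

\subsection{Algorithm and constraint system}

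Let $\hat\sigma$ be a balanced labeling with at most $t$ mistakes, where $t\ge t_*$. In the analysis we rename its labels to agree with $\sigma$ as far as possible. Let $\hat E$ be the set of edges of $G$ whose endpoints have the same label under $\hat\sigma$. We find symmetric matrices $X,Z,S$ and a vector $y$ that satisfy the following constraints.
\begin{enumerate}
\item[(B1)] $X\succeq0$, \ $X\ge0$, \ $X_{ii}=1$ for all $i$, \ and $X\one=N\one$.
\item[(B2)] $y\ge0$, \ $\sum_iy_i\le t_*$, \ and $\sum_{ij\in\hat E}(1-X_{ij}-y_i-y_j)_+\le(h+2)t$.
\item[(B3)] $0\le Z\le G\odot X$ \ and \ $Z\one\le10a\one$.
\item[(B4)] $L(Z)+S\succeq\kappa a\,(I-X/N)$ \ and \ $\nsum S\le50at_*$.
\end{enumerate}
We then round $X$ by Lemma~\ref{lem:round}.

The analysis uses an expansion inequality that allows for vertices of low degree. For $A\subseteq[n]$, let $\Pi^A$ be the orthogonal projection onto the span of the vectors $\one_{A\cap V_s}$, and let $Q^A=I_A-\Pi^A$. Let $\Lambda^A$ be the diagonal matrix with entries $(2\kappa a-\deg_{B_A}(i))_+$ for $i\in A$, and zero elsewhere.

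\begin{lemma}\label{lem:poincare}
For every $A\subseteq\Gamma$,
\[
L(B_A)+Q^A\Lambda^AQ^A\succeq\kappa a\,Q^A\qquad\text{and}\qquad\nsum{Q^A\Lambda^AQ^A}\le4\Tr\Lambda^A .
\]
\end{lemma}
\begin{proof}
We have $L(B_A)=Q^AL(B_A)Q^A$ and $L(B_A)+\Lambda^A\succeq2\kappa aI_A-B_A$. Moreover, $Q^AB_AQ^A=Q^A(B-p\Xo)_AQ^A$, which has norm at most $7\sqrt a\le\kappa a$. This gives the first claim. The second holds because every column of $Q^A$ has $\ell_1$ norm at most $2$.
\end{proof}

In the rest of this section, $H$ denotes the set of uncorrupted vertices of $\Gamma$. By Lemma~\ref{lem:deg}(i), $n-|H|\le t_*$.

\subsection{Feasibility}

\begin{lemma}\label{lem:boost-feas}
The system (B1)--(B4) is feasible.
\end{lemma}

\begin{proof}
Take $X=\Xo$, $y=\one_{[n]\setminus H}$ and $Z=B_H$. Then (B1) and (B3) hold.

The only edges that contribute to (B2) are edges of $W_H$ inside a class of $\hat\sigma$. Each such edge has a mislabeled endpoint. By the definition of $\Gamma$, at most $ht$ of them have exactly one. By Lemma~\ref{lem:small}(i), applied to the mislabeled vertices of each class, at most $2t$ of them have two. So (B2) holds.

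For (B4), let $S=Q^H\Lambda^HQ^H+\kappa a(I-\Pi-Q^H)$. Lemma~\ref{lem:poincare} gives the matrix inequality, and it remains to bound $\nsum S$. A weak vertex contributes at most $2\kappa a$ to $\Tr\Lambda^H$. Any other vertex of $H$ contributes at most its number of corrupted neighbors in $B_\Gamma$. Hence $\Tr\Lambda^H\le10at_*$. A community with $x$ vertices outside $H$ contributes at most $3x$ to $\nsum{\Pi-\Pi^H}$. Hence $\nsum{I-\Pi-Q^H}\le4t_*$, and $\nsum S\le44at_*$.
\end{proof}

\subsection{Recovery guarantee}

Choose $\gamma\in(0,1)$ with $8C_0\gamma/\kappa^2\le1/4$. Take $\tau$ from Lemma~\ref{lem:small}, and put $c_1=\kappa\tau/2$.

\begin{lemma}\label{lem:boost-sound}
If $t\le c_1n$, every solution of (B1)--(B4) satisfies
\[
E:=n-\ip{\Pi,X}\le\Bigl(\frac{8\gamma}{\kappa^2}+o(1)\Bigr)t+\frac{600}{\gamma\kappa^2}\,t_* .
\]
\end{lemma}

\begin{proof}
Let $R_0$ consist of the vertices that are mislabeled or lie outside $H$, so that $|R_0|\le2t$. Form $R$ by adding to $R_0$ every community that has more than $\kappa N$ vertices in $R_0$. Then $|R|\le2t/\kappa\le\tau n$. Let $A=[n]\setminus R\subseteq H$.

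\emph{Step 1: the solution is nearly constant on each set $A\cap V_s$.}
Suppose that $i\in A$ is not weak but has degree less than $2\kappa a$ in $B_A$. Then $i$ has more than $2\kappa a$ $B$-neighbors in $R_0\cap\Gamma$. Its community has at most $\kappa N$ vertices in $R_0$, so the $i$th entry of $(B-p\Xo)_\Gamma\one_{R_0}$ exceeds $\kappa a$. By Lemma~\ref{lem:deg}(iii), there are at most $49a|R_0|/(\kappa a)^2=o(t)$ such vertices. Therefore $\Tr\Lambda^A\le2\kappa a(t_*+o(t))$.

Every edge of $B_A$ lies in $\hat E$, so (B2) gives
\[
\ip{L(B_A),X}=2\sum_{ij\in B_A}(1-X_{ij})\le2(h+2)t+20at_* .
\]
Now use Lemma~\ref{lem:poincare}, together with $|X_{ij}|\le1$ and $h=o(a)$. We get
\begin{equation}\label{eq:omega}
\omega:=\ip{Q^A,X}\le o(t)+21t_*/\kappa .
\end{equation}

\emph{Step 2: the error is bounded by the weight on noise edges.}
Take the inner product of (B4) with $\Xo$. The quantity $\ip{L(Z),\Xo}$ is the sum of $Z_{ij}$ over ordered inter-community pairs. By (B3), it is at most $\ip{W_H,X}+20at_*$. Hence
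\begin{equation}\label{eq:pay}
\kappa aE\le\ip{W_H,X}+70at_* .
\end{equation}

\emph{Step 3: that weight is small.}
Let $P=I-\Pi^A=I_R+Q^A$. Then
\[
\ip{W_H,X}=\ip{W_H,PXP}+2\ip{W_H\Pi^A,X}-\ip{W_H,\Pi^AX\Pi^A}.
\]
The last inner product is nonnegative, so we may drop it. Each nonempty set $A\cap V_s$ has at least $N/2$ vertices. Thus the entries of $W_H\Pi^A$ are at most $2h/N$, and they vanish on intra-community pairs. By (B1), the entries of $X$ on inter-community pairs sum to $NE$. So the middle term is at most $4hE$.

For the first term, write $PXP$ as the Gram matrix of vectors $u_i$. It agrees with $X$ on $R\times R$, and
\[
\sum_{i\in A}\norm{u_i}^2=\omega,\qquad\sum_{i\in A}u_i=0 .
\]
By Lemma~\ref{lem:small}(ii), the pairs inside $R$ contribute at most $\gamma\sqrt b\,|R|$. On the pairs that meet $A$, the second identity lets us replace $W_H$ by $(W-qJ)_H$. By Lemma~\ref{lem:deg}(iii), these pairs contribute at most
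\[
3\sqrt b\,\bigl(2\sqrt{|R|\,\omega}+\omega\bigr)\le\sqrt b\,\bigl(\gamma|R|+12\omega/\gamma\bigr).
\]
Altogether, $\ip{W_H,X}\le4hE+\sqrt b\,(2\gamma|R|+12\omega/\gamma)$. Insert this into \eqref{eq:pay}, and use $4h\le\kappa a/2$ and $\sqrt b\le a$. The result is
\[
E\le\frac2\kappa\Bigl(\frac{4\gamma t}{\kappa}+\frac{12\omega}\gamma+70t_*\Bigr).
\]
The lemma now follows from \eqref{eq:omega}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Combine Lemmas~\ref{lem:boost-feas}, \ref{lem:boost-sound} and~\ref{lem:round}, with $K_1=600C_0/(\gamma\kappa^2)$.
\end{proof}

\begin{thebibliography}{HHMRS26}
\small
\bibitem[AS18]{AS18} E.~Abbe and C.~Sandon. Proof of the achievability conjectures for the general stochastic block model. \emph{Comm. Pure Appl. Math.}, 2018.
\bibitem[BBKMW21]{BBKMW21} A.~Bandeira, J.~Banks, D.~Kunisky, C.~Moore, and A.~Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. \emph{COLT}, 2021.
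\bibitem[BKM19]{BKM19} J.~Banks, R.~Kleinberg, and C.~Moore. The Lov\'asz theta function for random regular graphs and community detection in the hard regime. \emph{SIAM J. Comput.}, 2019.
\bibitem[BMR21]{BMR21} J.~Banks, S.~Mohanty, and P.~Raghavendra. Local statistics, semidefinite programming, and community detection. \emph{SODA}, 2021.
\bibitem[BBK20]{BBK20} F.~Benaych-Georges, C.~Bordenave, and A.~Knowles. Spectral radii of sparse random matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2020. arXiv:1704.02945.
\bibitem[BS95]{BS95} A.~Blum and J.~Spencer. Coloring random and semi-random $k$-colorable graphs. \emph{J. Algorithms}, 1995.
\bibitem[CGTS02]{CGTS02} M.~Charikar, S.~Guha, \'E.~Tardos, and D.~Shmoys. A constant-factor approximation algorithm for the $k$-median problem. \emph{J. Comput. Syst. Sci.}, 2002.
\bibitem[CMSW25]{CMSW25} B.~Chin, E.~Mossel, Y.~Sohn, and A.~Wein. Stochastic block models with many communities and the Kesten--Stigum bound. \emph{COLT}, 2025. arXiv:2503.03047.
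\bibitem[DKMZ11]{DKMZ11} A.~Decelle, F.~Krzakala, C.~Moore, and L.~Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E}, 2011.
\bibitem[DdHS23]{DdHS23} J.~Ding, T.~d'Orsi, Y.~Hua, and D.~Steurer. Reaching Kesten--Stigum threshold in the stochastic block model under node corruptions. \emph{COLT}, 2023.
\bibitem[DdNS21]{DdNS21} J.~Ding, T.~d'Orsi, R.~Nasser, and D.~Steurer. Robust recovery for stochastic block models. \emph{FOCS}, 2021.
\bibitem[DHLSS25]{DHLSS25} J.~Ding, Y.~Hua, K.~Lindberg, D.~Steurer, and A.~Storozhenko. Rate-optimal community detection near the KS threshold via node-robust algorithms. arXiv:2511.16613, 2025.
\bibitem[FC19]{FC19} Y.~Fei and Y.~Chen. Exponential error rates of SDP for block models: beyond Grothendieck's inequality. \emph{IEEE Trans. Inform. Theory}, 2019.
\bibitem[FK01]{FK01} U.~Feige and J.~Kilian. Heuristics for semirandom graph problems. \emph{J. Comput. Syst. Sci.}, 2001.
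\bibitem[GV16]{GV16} O.~Gu\'edon and R.~Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}, 2016.
\bibitem[HHMRS26]{HHMRS26} S.~Hopkins, Y.~Hua, S.~Mohanty, A.~Rajaraman, and D.~Steurer. Optimal robust community detection. arXiv:2611.25157, 2026.
\bibitem[HMMP24]{HMMP24} J.-T.~Hsieh, T.~McKenzie, S.~Mohanty, and P.~Paredes. Explicit two-sided unique-neighbor expanders. \emph{STOC}, 2024.
\bibitem[Kah95]{Kah95} N.~Kahale. Eigenvalues and expansion of regular graphs. \emph{J. ACM}, 1995.
\bibitem[LM22]{LM22} A.~Liu and A.~Moitra. Minimax rates for robust community detection. \emph{FOCS}, 2022.
\bibitem[MMV16]{MMV16} K.~Makarychev, Y.~Makarychev, and A.~Vijayaraghavan. Learning communities in the presence of errors. \emph{COLT}, 2016.
\bibitem[Mas14]{Mas14} L.~Massouli\'e. Community detection thresholds and the weak Ramanujan property. \emph{STOC}, 2014.
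\bibitem[MRW24]{MRW24} S.~Mohanty, P.~Raghavendra, and D.~Wu. Robust recovery for stochastic block models, simplified and generalized. \emph{STOC}, 2024.
\bibitem[MPW16]{MPW16} A.~Moitra, W.~Perry, and A.~Wein. How robust are reconstruction thresholds for community detection? \emph{STOC}, 2016.
\bibitem[MNS18]{MNS18} E.~Mossel, J.~Neeman, and A.~Sly. A proof of the block model threshold conjecture. \emph{Combinatorica}, 2018.
\bibitem[Nil91]{Nil91} A.~Nilli. On the second eigenvalue of a graph. \emph{Discrete Math.}, 1991.
\bibitem[SKZ14]{SKZ14} A.~Saade, F.~Krzakala, and L.~Zdeborov\'a. Spectral clustering of graphs with the Bethe Hessian. \emph{NIPS}, 2014.
\bibitem[ZZ16]{ZZ16} A.~Zhang and H.~Zhou. Minimax rates of community detection in stochastic block models. \emph{Ann. Statist.}, 2016.
\end{thebibliography}

\appendix

\section{Spectral bounds}

We use two results of Benaych-Georges, Bordenave and Knowles. For a real symmetric matrix $\Xi$, let $\rho$ be the spectral radius of the non-backtracking matrix, whose $((i,j),(j',l))$ entry is $\Xi_{j'l}\one\{j=j',\,i\ne l\}$.

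First, suppose that the upper triangular entries of $\Xi$ are independent and centered. Suppose also that $\sum_j\E\,\Xi_{ij}^2\le1$, $\E\,\Xi_{ij}^2\le\nu/n$ and $|\Xi_{ij}|\le1/r$, where $\nu\ge1$ and $2\le r\le n^{1/13}\nu^{-1/12}$. Then \cite[Theorem 2.5]{BBK20} states that
\[
\Pr(\rho\ge z)\le Cn^{3-cr\log z}\qquad(z\ge1),
\]
with absolute constants $C,c>0$.

Second, for $z>\max_{i,j}|\Xi_{ij}|$ define a matrix $\Xi(z)$ and a diagonal matrix $\Theta(z)$ by
\[
\Xi(z)_{ij}=\frac{z\,\Xi_{ij}}{z^2-\Xi_{ij}^2},\qquad\Theta(z)_{ii}=1+\sum_j\frac{\Xi_{ij}^2}{z^2-\Xi_{ij}^2}.
\]
By \cite[Lemma 4.1]{BBK20}, $\Theta(z)-\Xi(z)$ is singular only if $z$ is an eigenvalue of the non-backtracking matrix. This matrix tends to $I$ as $z\to\infty$, so $\Xi(z)\preceq\Theta(z)$ whenever also $z>\rho$.

\begin{lemma}\label{lem:spec}
Let $F$ be a random graph on $[n]$ with independent edges, expected degrees at most $\Delta$, and edge probabilities at most $\Delta/\sqrt n$. Assume that $\Delta\le n^{1/15}$ and that $\Delta$ exceeds an absolute constant. Let $A$ be the set of vertices of degree at most $\Delta$. With high probability, $\norm{(F-\E F)_A}\le(2+O(\Delta^{-1/4}))\sqrt\Delta$.
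\end{lemma}

\begin{proof}
Apply the two results to $\Xi=(F-\E F)/\sqrt\Delta$, with $\nu=\sqrt n$, $r=\sqrt\Delta$ and $z=1+\Delta^{-1/4}$. With high probability $\rho<z$, so $\Xi(z)_A\preceq\Theta(z)_A$. For $i\in A$ we have $\sum_j\Xi_{ij}^2\le1+\Delta/\sqrt n$. Hence $\Theta(z)_A\preceq(2+O(1/\Delta))I$, and the absolute row sums of $(z\,\Xi(z)-\Xi)_A$ are $O(\Delta^{-1/2})$. This gives $\Xi_A\preceq(2+O(\Delta^{-1/4}))I$. The same argument applies to $-\Xi$.
\end{proof}

Conditionally on $\sigma$, we have $\norm{\E B-p\Xo}=p$ and $\norm{\E W-qJ}=qN\le1$. We may therefore center $B$ at $p\Xo$ and $W$ at $qJ$ when applying the lemma.

\section{Statistical properties of the stochastic block model}\label{app:stat}

Suppose that the edges are independent and that each $f_i$ depends only on the edges at vertex $i$. Then
\begin{equation}\label{eq:var}
\Var\Bigl(\sum_if_i\Bigr)\le2\sum_i\E f_i^2 .
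\end{equation}
To see this, expand in the orthonormal product basis. Each nonconstant basis function occurs in at most two of the $f_i$.

\begin{proof}[Proof of Lemma~\ref{lem:deg}]
Condition on $\sigma$, and let
\[
f_i=(1+\deg_B(i))\,\one\{i\notin\Gamma\}+\one\{\deg_B(i)<4\kappa a\}.
\]
A weak vertex either has $B$-degree less than $4\kappa a$ or has a $B$-neighbor outside $\Gamma$. So the number of vertices in (i) is at most $\sum_if_i$.

Chernoff bounds give $\Pr(\deg_B(i)\ge x)\le e^{-x}$ for $x\ge10a$, and $\Pr(\deg_W(i)>2b)\le e^{-b/3}$. By the choice of $\kappa$, they also give $\Pr(\deg_B(i)<4\kappa a)\le e^{1-(1-\delta/4)a}$. The probability that $i$ has more than $h$ $W$-neighbors in some community is at most $k(b/k)^h\le k^{1-h/2}=e^{-2a}$. Since $B$ and $W$ are independent, it follows that
\[
\E f_i\le\E f_i^2\le e^{-(1-\delta/3)a}.
\]
Let $x_0=e^{-(1-\delta/2)a}n$. If $x_0\ge\sqrt n$, then \eqref{eq:var} and Chebyshev's inequality give $\Pr(\sum_if_i>x_0)\le8/\sqrt n$. Otherwise $a\ge\frac12\log n$, and Markov's inequality bounds this probability by $e^{-\delta a/6}\le n^{-\delta/12}$. This proves (i).

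With high probability $\ip{B,J}\ge(a-2)n$. At most $\sum_if_i\le n$ edges of $B$ meet the complement of $\Gamma$, which proves (ii). For (iii), apply Lemma~\ref{lem:spec} to $B$ with $\Delta=10a$, using $N\ge\sqrt n$, and to $W$ with $\Delta=2b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
The probability that some set of $r$ vertices spans at least $2r$ edges of $W$ is at most $(en/r)^r(erq/4)^{2r}\le(2b^2r/n)^r$. The sum of these bounds over $1\le r\le n/b^4$ tends to zero as $n\to\infty$. Since $N\le n/b^4$, this proves (i). It also proves (ii) for $|R|\le n/b^4$, because then $\ip{W_R,X}\le4|R|$.

Now let $n/b^4<r\le\tau n$. We apply Bernstein's inequality and take a union bound over the $4^r\binom nr$ choices of an $r$-set $R$ and of $x,x'\in\{\pm1\}^R$. With probability at least $1-e^{-r}$, all these choices satisfy
\[
x^{\top}(W-\E W)_R\,x'\le Cr\Bigl(\sqrt{qr\log(en/r)}+\log(en/r)\Bigr)\le Cr\Bigl(\sqrt{b\tau\log(e/\tau)}+5\log b\Bigr),
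\]
where $C$ is absolute. With high probability this holds for all such $r$. By Grothendieck's inequality, $\ip{(W-\E W)_R,X}$ is at most twice the right side. Also $\ip{(\E W)_R,X}\le qNr\le r$. Choosing $\tau$ small in terms of $\gamma$ proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Let $\xi=b^{-1/4}$. Add each intra-community pair to $W$ independently with probability $q$. The resulting graph $\hat W$ has law $G(n,q)$ and is independent of $\sigma$. Let $U_1$ be the set of vertices of $\hat W$-degree at most $b$. Lemma~\ref{lem:spec} with $\Delta=b$ gives $\norm{(W-qJ)_{U_1}}\le(2+o(1))\sqrt b$. We will choose $U\subseteq U_1$, so (ii) follows.

Call a vertex \emph{atypical} if it lies outside $U_1$ or has $W$-degree less than $(1-2\xi)b$. This has probability $e^{-\Omega(\sqrt b)}$. Apply \eqref{eq:var} to $f_i=(1+\deg_{\hat W}(i))\one\{i\text{ is atypical}\}$. With high probability, at most $n/b^3$ vertices are atypical or adjacent to an atypical vertex. The expected number of vertices on cycles of length at most $M$ is $b^{O(1)}$, so with high probability there are at most $n/b^3$ of those as well. Let $R_0$ be the set of vertices of $U_1$ of either kind.

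Starting from $R_0$, repeatedly add a vertex of $U_1$ that has more than $\xi b$ $W$-neighbors in the current set. If $R_0$ is empty, nothing is added. Otherwise, suppose that the set reaches size $2|R_0|$. Its average degree then exceeds $\xi b=b^{3/4}$. But the spectral bound limits this average to $3\sqrt b+2q|R_0|\le3\sqrt b+1$, a contradiction. Let $U$ be the complement in $U_1$ of the final set. Then $|U|\ge n-n/b$, all degrees in $W_U$ lie between $(1-3\xi)b$ and $b$, and $W_U$ has no cycle of length at most $M$. This proves (i).

For (iii), condition on $\hat W$. Form a multigraph with one edge joining the endpoints of each path of length between $1$ and $M$ in $\hat W_{U_1}$. It has maximum degree $b^{O(1)}$, so it splits into $b^{O(1)}$ matchings, chosen independently of $\sigma$. Let $z=\lceil N/\sqrt k\rceil\ge n^{1/4}$. The probability that a given matching has $z$ edges between $V_s$ and $V_{s'}$ is at most
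\[
\binom nz\Bigl(\frac2{k^2}\Bigr)^z\le\Bigl(\frac{2e}{\sqrt k}\Bigr)^z\le2^{-n^{1/4}} .
\]
A union bound over the matchings and the pairs $(s,s')$ completes the proof.
\end{proof}

\end{document}
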